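\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

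\title[The effective order of nearly-unstable processes]{The extent of instability and the effective order of nearly-unstable processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each coefficient of an autoregression is expected to add $1/n$ to the mean squared forecast error and $\frac12 \ln n$ to the cumulated logarithmic loss. We show that these two rules saturate for nearly-unstable processes, and we compute where. The process is a Gaussian AR$(p)$ started from zero, with spectral radius at most $1-c/n^{\alpha}$. Its roots have arbitrary multiplicities and lie in a lens with vertices $\pm 1$ and half-angle $\vartheta<\pi/2$, so that $\vartheta=0$ means real roots. For $0<\alpha<1$ and $\ln p=o(\ln n)$, the minimax excess error of the one-step forecast is equivalent to $\min(p,D_n)/n$, where $D_n=\alpha(2-\alpha)(\ln n)^2/(\pi(\pi-2\vartheta))$. The bound $D_n/n$ is reached by a validation procedure that only needs upper bounds on $\alpha$, $\vartheta$ and $p$. We also give an equivalent of the minimax logarithmic regret for every order of at most polynomial growth, with or without unit roots. It remains $O((\ln n)^3)$ even when $p$ exceeds $n$. Exact constants follow for ARMA processes of large order with roots in the same region, and for aggregates of AR$(1)$ processes driven by a common noise.
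\end{abstract}

\maketitle

\begin{center}
\textbf{Keywords}: Nearly unstable autoregressive process, Minimax forecasting, Regret, Metric entropy, Blaschke products.

\textbf{Mathematics Subject Classification}: 62M10 - 62M20 - 62C20 - 62B10 - 41A46.
\end{center}

\section{Introduction and Motivation}
\label{SecIntro}

Two counting rules govern the practice of autoregressive modelling. According to the first one, due to \citet{Akaike69}, estimating $p$ coefficients from $n$ observations inflates the one-step forecast variance by a factor $1+p/n$. It was justified for the forecast of the observed path itself by \citet{FullerHasza81}, and for growing orders by \citet{IngWei03}. According to the second one, see \citet{Rissanen86}, predicting the observations one after the other costs $\frac p2 \ln n$ in logarithmic loss. These rules underlie the criteria AIC and BIC, and they were derived for processes that stay away from instability. \citet{Wei87} showed that unit roots change the accumulated errors of least squares. For infinite orders, a fixed geometric rate of decay leaves a number of relevant coefficients proportional to $\ln n$, see \citet{Efromovich98} and \citet{GoldenshlugerZeevi01}. In the same spirit, \citet{Aggarwal26} recently obtained a sharp regret of order $(\ln n)^2$ in a logistic model with geometrically decaying lags.

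\smallskip

The nearly-unstable processes, see \textit{e.g.} \citet{PhillipsMagdalinos07}, have no fixed rate of decay. Their companion matrix has spectral radius $1-c/n^{\alpha}$, and \citet{BadreauProia23} proposed to regard the exponent $\alpha$ as the `extent of instability' of the series. They built a test for it when the order is fixed and a single root approaches $1$ or $-1$, and they selected $(c,\alpha)$ empirically through one-step forecasts. Growing orders, ARMA processes and fractional integration are among the extensions they suggest. In such models many roots may approach the unit circle together, each one with its own exponent. The memory of the process then covers at least $n^{\alpha}$ lags, and the decay rate alone gives no reason to expect fewer relevant parameters.

\smallskip

There are nevertheless signs that the true number is far smaller, and they come from online learning. \citet{HazanEtAl17} observed that all geometric sequences with ratio in $[0,1]$ lie close to a space of polylogarithmic dimension. Building on this, \citet{RashidinejadEtAl20} obtained a polylogarithmic regret against Kalman predictors with a real spectrum, without any stability margin. These are the works closest to ours. They allow inputs and vector observations, which we do not, but their results are upper bounds and identify neither the right power of the logarithm nor a constant. The related problem of approximating a long-memory predictor is studied by \citet{Song26}.

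\smallskip

This paper asks what a given extent of instability costs the forecaster when the order and the number of nearly-unstable roots are free. We work with Gaussian processes started from zero, whose roots have modulus at most $1-c/n^{\alpha}$ and can reach the unit circle only at $\pm1$, within an angle $\vartheta<\pi/2$ of the real axis. For $\alpha<1$ and $\ln p=o(\ln n)$, we prove that the best possible inflation factor, in the minimax sense, is
\begin{equation}
\label{DefDn}
1+(1+o(1))\,\frac{\min(p,D_n)}{n} \qquad \text{where} \qquad D_n=\frac{\alpha\,(2-\alpha)}{\pi\,(\pi-2\vartheta)}\,(\ln n)^2.
\end{equation}
Thus Akaike's rule is exact up to the \textit{effective order} $D_n$, and further coefficients are free to first order. We also compute the replacement of Rissanen's rule for all orders of polynomial growth, unit roots included. For real roots in $[-1,1]$ it is equivalent to $\frac p2\ln n-\frac{\pi}{3}p^{3/2}$ up to $p=(\ln n/\pi)^2$, and then to $(\ln n)^3/(6\pi^2)$ as long as $\ln p=o(\ln n)$. We are not aware of any earlier determination of these rates or constants.

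\smallskip

Several tools are borrowed. The passage from entropy to regret is that of \citet{YangBarron99}, the passage from widths to entropy is in \citet{Lorentz66}, and the lower bound for forecasts adapts the van Trees inequality, see \citet{GillLevit95}. Blaschke products are the classical way to compute widths of analytic classes \citep{FisherMicchelli80} and to build bases for system identification \citep{NinnessGustafsson97}. The exponential clustering of their zeros goes back to \citet{Newman64}, and the linearly tapered density that we use is the one explained by \citet{TrefethenEtAl21}. What makes our bounds match is that this one configuration serves twice: as a set of filters for the forecaster, and as a set of autoregressive roots for the least favorable process.

\smallskip

The results are stated in Section \ref{SecMain} and specialized in Section \ref{SecEx}. Section \ref{SecConclu} discusses their limits, and all proofs are gathered in Section \ref{SecProofs}.

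\section{The Effective Order}
\label{SecMain}

For a power series $f(z)=\sum_j f_j z^j$ and a sequence $(x_k)$ vanishing for $k\leq 0$, write $(f*x)_k=\sum_j f_j\,x_{k-j}$. For each $n$, we observe $X_1,\ldots,X_n$, where $X=\psi*\veps$. The transfer function $\psi$ has real coefficients, satisfies $\psi(0)=1$ and may depend on $n$. The law of the sample is denoted by $\dP^{\,n}_{\psi}$. An AR$(p)$ process corresponds to
\begin{equation}
\label{ModAR}
\psi=1/a \qquad \text{with} \qquad a(z)=\prod_{i=1}^p(1-\lambda_i z).
\end{equation}
The $\lambda_i$ are the eigenvalues of the companion matrix, and we call them the roots of the process. We make the following hypotheses.

\begin{enumerate}[label=(A\arabic*)]
\item \label{HypN} \textit{Noise and initial values}. The variables $(\veps_k)_{k\geq1}$ are independent and standard Gaussian, and $X_k=\veps_k=0$ for $k\leq0$.
\item \label{HypR} \textit{Extent of instability}. The roots satisfy $|\lambda|\leq\rho_n=1-c/n^{\alpha}$, for fixed $c>0$ and $0<\alpha<1$. By convention, the additional value $\alpha=1$ stands for $\rho_n=1$.
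\item \label{HypA} \textit{Angle of approach}. For a fixed $0\leq\vartheta<\pi/2$, the roots satisfy
\begin{equation*}
2\,|\mathrm{Im}\,\lambda|\leq(1-|\lambda|^2)\tan\vartheta .
\end{equation*}
\end{enumerate}

In the closed unit disc, \ref{HypA} describes a convex lens with vertices $\pm1$ and half-angle $\vartheta$. Let $K_n$ be the region defined by \ref{HypR} and \ref{HypA}, and let $\cA_n(p)$ be the set of transfer functions \eqref{ModAR} with all roots in $K_n$. Roots may be zero or repeated, and any number of them may tend to $1$ and to $-1$. Every compact subset of the open disc lies in some lens, so the root configurations of \citet{BadreauProia23} are covered. We set
\begin{equation}
\label{Defdn}
\kappa=\pi\,(\pi-2\vartheta) \qquad \text{and} \qquad d_n(w)=\frac{w^2-(w-\alpha\ln n)_+^2}{\kappa} \quad (w\geq0),
\end{equation}
so that $D_n=d_n(\ln n)$. The minimax excess forecast error and the minimax regret of a class $\cP$ of transfer functions are
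\begin{equation*}
F_n(\cP)=\inf_{\wh X_{n+1}}\,\sup_{\psi\in\cP}\,\dE_{\psi}\big[(\wh X_{n+1}-X_{n+1})^2\big]-1
\qquad \text{and} \qquad
R_n(\cP)=\inf_{Q}\,\sup_{\psi\in\cP}\,\KL(\dP^{\,n}_{\psi}\,\Vert\,Q).
\end{equation*}
Here $\wh X_{n+1}$ is any measurable function of $X_1,\ldots,X_n$, and $Q$ is any probability on $\dR^n$. By the chain rule, $R_n$ is the cumulated excess logarithmic loss of the best sequence of predictive densities.

\subsection{Autoregressions of any order}

Our first result is the exact form of Akaike's rule.

\begin{thm}
\label{ThmF}
Assume that \ref{HypN}, \ref{HypR} and \ref{HypA} hold with $0<\alpha<1$, and let $p=p_n\geq1$ satisfy $\ln p=o(\ln n)$. Then, with $D_n$ given in \eqref{DefDn},
\begin{equation*}
F_n(\cA_n(p))\sim\frac{\min(p,D_n)}{n}.
\end{equation*}
This is achieved by a scale-equivariant forecast, so the noise variance need not be known.
\end{thm}
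\begin{proof}
See Section \ref{SecProofF}.
\end{proof}

The constant can be read as follows. A root at distance $e^{-t}$ from $\pm1$ acts on about $ne^{-t}$ Fourier frequencies, so its effect is measured with relative precision $(ne^{-t})^{-1/2}$. When there are $s$ roots per unit of $t$, the neighbors of a root can imitate its effect up to a factor $e^{-\kappa s/2}$. The data therefore resolve $(\ln n-t)/\kappa$ roots per unit of $t$. Integrating over $0\leq t\leq\alpha\ln n$ at both vertices gives $D_n$.

\begin{rem}
\label{RemDisc}
Some restriction such as \ref{HypA} is necessary. If it is dropped and the other hypotheses of Theorem \ref{ThmF} are kept, the minimax excess error is at least $(1-o(1))\,p/n$. This is shown at the end of Section \ref{SecProofF}.
\end{rem}

The second result is the exact form of Rissanen's rule. It allows unit roots of any multiplicity and orders larger than the sample size.

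\begin{thm}
\label{ThmR}
Assume that \ref{HypN}, \ref{HypR} and \ref{HypA} hold with $0<\alpha\leq1$, and let $p=p_n\geq1$ satisfy $\ln p=O(\ln n)$. Then,
\begin{equation}
\label{EqR}
R_n(\cA_n(p))\sim\frac12\int_0^{\ln(np^2)}\min\big(p,\,d_n(w)\big)\,\mathrm dw.
\end{equation}
In particular, the regret is equivalent to $\frac p2\ln n$ if $p=o((\ln n)^2)$. If $p\geq D_n$ and $\ln p/\ln n\to\beta\in[0,+\infty[$, it is equivalent to
\begin{equation}
\label{EqRSat}
\frac{(1+2\beta)^3-(1+2\beta-\alpha)^3}{6\,\pi\,(\pi-2\vartheta)}\,(\ln n)^3.
\end{equation}
\end{thm}
\begin{proof}
See Section \ref{SecProofR}.
\end{proof}

\subsection{Infinite orders and unknown extent of instability}

The upper bounds hold on a much larger class. Set
\begin{equation*}
e_{\lambda}(z)=\frac{z}{1-\lambda z} \qquad \text{and} \qquad r=1-\frac1n.
\end{equation*}
For $M\geq1$, let $\cC_n(M)$ be the set of transfer functions for which there is a complex measure $\nu$ on $K_n$ such that
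\begin{equation}
\label{DefC}
\ln\psi=\int_{K_n}e_{\lambda}\,\mathrm d\nu(\lambda) \qquad \text{and} \qquad \int_{K_n}\frac{\mathrm d|\nu|(\lambda)}{1-r|\lambda|}\leq2M\ln n.
\end{equation}
For $\lambda\in K_n$, we have $-\ln(1-\lambda z)=\int_0^{\lambda}e_u(z)\,\mathrm du$ along a segment contained in $K_n$. Since $\int_0^1(1-rx)^{-1}\mathrm dx\leq2\ln n$, it follows that
\begin{equation}
\label{InclC}
\prod_i(1-\lambda_iz)^{-s_i}\in\cC_n(M) \qquad \text{whenever} \qquad \lambda_i\in K_n \quad \text{and} \quad \sum_i|s_i|\leq M,
\end{equation}
provided that the product has real coefficients. In particular, $\cA_n(p)\subset\cC_n(p)$.

\begin{thm}
\label{ThmC}
Assume that \ref{HypN} holds and let $M=M_n\geq1$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $0<\alpha\leq1$ and $\ln M=O(\ln n)$, then
\begin{equation*}
R_n(\cC_n(M))\leq\frac12\int_0^{\ln(nM^2)}d_n(w)\,\mathrm dw+O\big((\ln n)^{5/2}\big).
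\end{equation*}
\item Let $\ln M=o(\ln n)$, and fix $0<\bar\alpha<1$ and $0\leq\bar\vartheta<\pi/2$. There is a scale-equivariant forecast, built from $(\bar\alpha,\bar\vartheta,M)$ only, such that for every $0<\alpha<\bar\alpha$, $c>0$ and $0\leq\vartheta\leq\bar\vartheta$,
\begin{equation*}
\sup_{\psi\in\cC_n(M)}\dE_{\psi}\big[(\wh X_{n+1}-X_{n+1})^2\big]\leq1+(1+o(1))\,\frac{D_n}{n}.
\end{equation*}
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{SecProofC}.
\end{proof}

The forecast of (ii) selects $(\alpha,\vartheta)$ on a validation block at the end of the sample. This follows the idea of the empirical protocol of \citet{BadreauProia23}, with different candidates and a different criterion.

\section{Some Examples}
\label{SecEx}

\subsection{Real roots}

For $\vartheta=0$ and $\alpha=3/4$, the formula gives $D_n\approx4.5$ at $n=10^3$ and $D_n\approx18$ at $n=10^6$, whereas $n^{\alpha}$ is about $180$ and $32\,000$. These figures are leading terms and carry no finite-sample guarantee. For roots anywhere in $[-1,1]$, that is $\vartheta=0$ and $\alpha=1$, \eqref{EqR} becomes
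\begin{equation*}
R_n(\cA_n(p))\sim
\begin{cases}
\dfrac p2\ln n-\dfrac{\pi}{3}\,p^{3/2} & \text{if } p\leq(\ln n/\pi)^2,\\[3mm]
\dfrac{(\ln n)^3}{6\pi^2} & \text{if } p\geq(\ln n/\pi)^2 \text{ and } \ln p=o(\ln n).
\end{cases}
\end{equation*}
By \eqref{EqRSat}, taking $p=n$ only multiplies the last value by $19$.

\subsection{ARMA and fractional processes}

Let $\cP$ be the class of ARMA$(p,q)$ processes whose autoregressive and moving average roots all lie in $K_n$. By \eqref{InclC}, $\cA_n(p)\subset\cP\subset\cC_n(p+q)$. Hence, if $p\geq D_n$ and $\ln(p+q)=o(\ln n)$, the three theorems give
\begin{equation*}
R_n(\cP)\sim\frac{1-(1-\alpha)^3}{6\kappa}\,(\ln n)^3 \qquad \text{and, if } \alpha<1, \qquad F_n(\cP)\sim\frac{D_n}{n}.
\end{equation*}
For $\alpha=1$, the same inclusions show that the first equivalent is unchanged if we add unknown fractional factors $(1-z)^{-s}(1+z)^{-s'}$ with bounded real exponents.

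\subsection{Aggregated processes}

Aggregation over a heterogeneous population is a classical source of persistence, see \citet{Granger80}. Let $\cG_n$ be the set of transfer functions
\begin{equation*}
\psi(z)=\int\frac{\mathrm d\mu(\lambda)}{1-\lambda z}
\end{equation*}
where $\mu$ is any probability on $[-\rho_n,\rho_n]$. The process is then an average of AR$(1)$ units driven by the same noise, and no smoothness is required of $\mu$.

\begin{cor}
\label{CorG}
Assume that \ref{HypN} holds, and let $\rho_n$ be as in \ref{HypR} with $0<\alpha\leq1$. Then,
\begin{equation*}
R_n(\cG_n)\sim\frac{1-(1-\alpha)^3}{6\pi^2}\,(\ln n)^3 \qquad \text{and, if } \alpha<1, \qquad F_n(\cG_n)\sim\frac{\alpha\,(2-\alpha)\,(\ln n)^2}{\pi^2\,n}.
\end{equation*}
\end{cor}
\begin{proof}
See Section \ref{SecProofG}.
\end{proof}

\section{Conclusion and Perspectives}
\label{SecConclu}

Under our hypotheses, the extent of instability has an operational meaning: together with the angle $\vartheta$, it fixes the number of parameters that a forecaster pays for. The constant $c$ has no first-order effect on this number.

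Several questions are left open. Theorem \ref{ThmF} covers neither exact unit roots nor polynomial orders, for which we only obtain the cumulated regret. The proofs use the Gaussian likelihood and the zero initial values. The first step of our forecast is a search over $\exp(O((\ln n)^3))$ candidates, so a fast version remains to be found and tried on data. Finally, seasonal roots would add vertices to the region $K_n$. We expect each of them to contribute its own multiple of $(\ln n)^2$ to the effective order, but we have not proved it.

\section{Technical Developments}
\label{SecProofs}

Throughout, $L=\ln n$ and $n$ is large. The levels $w$ and the lengths $\tau$ below range over $[0,C_0L]$, where $C_0$ is arbitrary but fixed. The letter $C$ denotes positive constants that depend only on $C_0$ and on the other fixed parameters.

For a power series $f$, let $\Vert f\Vert$ and $\Vert f\Vert_1$ be the $\ell^2$ and $\ell^1$ norms of its coefficients, so that $\Vert fg\Vert\leq\Vert f\Vert\,\Vert g\Vert_1$. Let $T_n(f)$ be the $n\times n$ lower triangular Toeplitz matrix of $f$, and let $|f|_n$ be its Frobenius norm, that is $|f|_n^2=\sum_{k<n}(n-k)|f_k|^2$. Since $T_n(fg)=T_n(f)T_n(g)$, we have $|fg|_n\leq|f|_n|g|_n$. Set $f^{\circ}(z)=f(rz)$. As $r^k\geq1/e$ for $k<n$, we have for all $m\leq n$,
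\begin{equation}
\label{Norms}
\frac m2\sum_{k\leq m/2}|f_k|^2\leq|f|_m^2\leq|f|_n^2\leq e^2\,n\,\Vert f^{\circ}\Vert^2.
\end{equation}
We write $[\lambda,\mu]=|\lambda-\mu|/|1-\bar\mu\lambda|$ for the pseudo-hyperbolic metric of the open unit disc, and $\Aff_n(\psi,\psi')=\int(\mathrm d\dP^{\,n}_{\psi}\,\mathrm d\dP^{\,n}_{\psi'})^{1/2}$ for the Hellinger affinity. A finite subset $Z$ of the disc is called symmetric if it is closed under conjugation. In that case, $V_Z$ is the space of series with real coefficients in the complex span of $(e_{\lambda})_{\lambda\in Z}$. Its real dimension is $\#Z$.

\subsection{Known results}

Since $\langle e_{\lambda},e_{\mu}\rangle=1/(1-\lambda\bar\mu)$, the first lemma is Cauchy's determinant formula, together with the expression of a distance as a ratio of Gram determinants.

\begin{lem}
\label{LemCauchy}
For distinct points $\lambda_1,\ldots,\lambda_N$ of the open unit disc, the Gram determinant of $(e_{\lambda_j})$ is $\prod_{i<j}[\lambda_i,\lambda_j]^2/\prod_j(1-|\lambda_j|^2)$. The distance from $e_{\lambda}$ to their complex span is $(1-|\lambda|^2)^{-1/2}\prod_j[\lambda,\lambda_j]$.
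\end{lem}

The second lemma is standard, see \citet{YangBarron99}. Part (i) comes from the uniform mixture. Part (ii) is Fano's inequality for the maximum likelihood rule, which prefers a given wrong candidate to the true one with probability at most their affinity.

\begin{lem}
\label{LemFano}
\textnormal{(i)} If there are $\psi_1,\ldots,\psi_J$ such that $\min_j\KL(\dP^{\,n}_{\psi}\Vert\dP^{\,n}_{\psi_j})\leq C$ for all $\psi\in\cP$, then $R_n(\cP)\leq\ln J+C$.

\textnormal{(ii)} If $\cP$ contains $J$ elements with pairwise affinities at most $\eta/J$, then $R_n(\cP)\geq(1-\eta)\ln J-\ln2$.
\end{lem}

We also use two volume bounds in $\dR^N$. An $\eta$-separated subset of a ball of radius $R$ has at most $(1+2R/\eta)^N$ points. A maximal $\eta$-separated subset of a compact set $\cB$ has at least $\vol(\cB)/(2\eta)^N$ points.

\subsection{Technical lemmas}

We first express statistical distances in terms of $\ln\psi$.

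\begin{lem}
\label{LemDist}
Let $h=\psi/\psi'$. There is an absolute constant $c_0>0$ such that the following holds.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\KL(\dP^{\,n}_{\psi}\Vert\dP^{\,n}_{\psi'})=\frac12|h-1|_n^2$.
\item If $|\ln h|_n\leq1/10$, this divergence is at most $1$, and $\dP^{\,n}_{\psi}(E)^2\leq2\,\dP^{\,n}_{\psi'}(E)$ for every event $E$.
\item If $m\leq n$ and $|\ln h|_m\geq1$, then $\Aff_n(\psi,\psi')\leq\exp(-c_0\lfloor n/m\rfloor)$.
\end{enumerate}
\end{lem}
\begin{proof}
After multiplication by $T_n(1/\psi')$, the two laws are centered Gaussian with covariances $T_n(h)T_n(h)^T$ and $I_n$. Let $(x_i)$ be the eigenvalues of the first matrix, whose determinant is $1$. Then,
\begin{equation}
\label{EqKL}
2\KL=\sum_i(x_i-1-\ln x_i)=|h|_n^2-n=|h-1|_n^2,
\end{equation}
which is (i). Under the hypothesis of (ii), $|h-1|_n\leq e^{1/10}-1$ and $\sum_i(x_i-1)^2\leq(e^{1/5}-1)^2$. The second moment of the likelihood ratio is thus $\prod_i(1-(x_i-1)^2)^{-1/2}\leq2$, and (ii) follows from the Cauchy--Schwarz inequality.

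For (iii), take the eigenvalues in dimension $m$, so that $-\ln\Aff_m=\frac12\sum_i\ln\cosh(\frac12\ln x_i)$. Suppose that this is at most $c_0\leq1$. All the $x_i$ then lie in a fixed compact subset of $]0,+\infty[$, on which $x-1-\ln x\leq C\ln\cosh(\frac12\ln x)$. For $c_0$ small enough, \eqref{EqKL} gives $|h-1|_m\leq1/2$, hence $|\ln h|_m\leq\ln2<1$, a contradiction. So $\Aff_m\leq e^{-c_0}$. Given the first $k$ observations, the next $m$ are Gaussian with the same covariance as the first $m$, under each law. A difference in means only decreases the affinity of two Gaussian laws. Therefore $\Aff_{k+m}\leq\Aff_k\Aff_m$, and (iii) follows because $\Aff_n$ is nonincreasing in $n$.
\end{proof}

We now build the configuration of roots. Parametrize the open disc by $\lambda=\tanh(\frac{t+\mathrm i\varphi}{2})$ with $t\in\dR$ and $|\varphi|<\pi/2$. Then \ref{HypA} reads $|\varphi|\leq\vartheta$, and
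\begin{equation}
\label{Strip}
1-|\lambda|^2=\frac{2\cos\varphi}{\cosh t+\cos\varphi},\qquad
[\lambda,\lambda']^2=\frac{\cosh(t-t')-\cos(\varphi-\varphi')}{\cosh(t-t')+\cos(\varphi+\varphi')}.
\end{equation}
In particular,
\begin{equation}
\label{Scale}
C^{-1}e^{-|t|}\leq1-|\lambda|\leq C\,e^{-|t|} \qquad \text{for } |\varphi|\leq\vartheta.
\end{equation}
Let $\iota=1$ if $\vartheta=0$ and $\iota=2$ otherwise, and set
\begin{equation*}
d(w,\tau)=\frac2\kappa\int_0^{\tau}(w-t)_+\,\mathrm dt,\qquad
\Phi(t)=\frac1{\iota\kappa}\int_{-\infty}^t(w-|x|)_+\,\mathbf 1_{\{|x|\leq\tau\}}\,\mathrm dx.
\end{equation*}
Note that $d(w,\alpha L)=d_n(w)$. Let $t_1<t_2<\cdots$ be the jump points of $\lfloor\Phi\rfloor$, and let $Z_{\vartheta}(w,\tau)$ be the set of points with coordinates $(t_j,\pm\vartheta)$. This set is symmetric and its cardinality lies between $d(w,\tau)-2$ and $d(w,\tau)$. Moreover, $|t_j|\leq\min(w,\tau)$ and $t_{j+1}-t_j\geq1/(CL)$.

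\begin{lem}
\label{LemNodes}
Let $Z=Z_{\vartheta}(w,\tau)$, and let $\lambda$ have coordinates $(t,\varphi)$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $|\varphi|\leq\vartheta$ and $|t|\leq\tau-\ln L$, then $\prod_{\mu\in Z}[\lambda,\mu]\leq L^C\,e^{-(w-|t|)/2}$.
\item If $\lambda\in Z$, then $\prod_{\mu\in Z\setminus\{\lambda\}}[\lambda,\mu]\geq L^{-C}\,e^{-(w-|t|)/2}$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $-\ln[\lambda,\lambda']=G_{\varphi,\varphi'}(t-t')$. By \eqref{Strip}, the function $G_{\varphi,\varphi'}(x)$ is positive, even, decreasing in $|x|$ and bounded by $\ln\coth(|x|/2)$. We use the expansions
\begin{equation*}
\ln(2\cosh x-2\cos\omega)=|x|-2\sum_{k\geq1}\frac{e^{-k|x|}\cos k\omega}{k},\qquad
\sum_{k\geq1}\frac{\cos k\omega}{k^2}=\frac{(\pi-\omega)^2}{4}-\frac{\pi^2}{12},
\end{equation*}
valid for $x\neq0$ and $0\leq\omega\leq2\pi$, with $\omega=|\varphi-\varphi'|$ and $\omega=\pi-\varphi-\varphi'$. They give
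\begin{equation*}
\int_{\dR}G_{\varphi,\varphi'}(x)\,\mathrm dx=\frac12\Big((\pi-|\varphi-\varphi'|)^2-(\varphi+\varphi')^2\Big).
\end{equation*}
For $|\varphi|\leq\vartheta$ and $\varphi'=\pm\vartheta$, this equals $\frac12(\pi-2\vartheta)(\pi\pm2\varphi)$. Let $H$ be the sum of $G_{\varphi,\varphi'}$ over the $\iota$ distinct values $\varphi'=\pm\vartheta$. Then $\int H=\iota\kappa/2$, whatever the value of $\varphi$.

Truncate $H$ into $\wt H(x)=H(\max(|x|,L^{-2}))$. The total variation of $\wt H$ is $O(\ln L)$, and $\int(H-\wt H)=O(L^{-2}\ln L)$. Since $|\Phi-\lfloor\Phi\rfloor|\leq1$ and $\Phi'\leq CL$, an integration by parts yields
\begin{equation}
\label{Koksma}
\sum_j\wt H(t-t_j)=\frac1{\iota\kappa}\int_{-\tau}^{\tau}H(t-x)\,(w-|x|)_+\,\mathrm dx+O(\ln L).
\end{equation}
If the integral is extended to $\dR$, the first term on the right becomes $\frac12(w-|t|)_++O(1)$, because $(w-|x|)_+$ is $1$-Lipschitz and $\int|x|H(x)\,\mathrm dx\leq C$. The extension can only increase this term. When $|t|\leq\tau-\ln L$, it increases it by at most $CL\int_{\ln L}^{\infty}e^{-x}\,\mathrm dx=O(1)$. As $H\geq\wt H$, this proves (i).

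For (ii), let $t=t_i$. The spacing of the nodes gives $H(t_i-t_j)=\wt H(t_i-t_j)$ for $j\neq i$, so the sum of these terms is at most $\frac12(w-|t_i|)+O(\ln L)$ by \eqref{Koksma}. If $\vartheta>0$, the only remaining factor is $[\lambda,\bar\lambda]=\sin\vartheta$.
\end{proof}

Part (i) leads to the upper bounds. Let $K_n'=K_n\cap\{|\lambda|\leq r\}$. Let $\cE$ be the set of series with real coefficients of the form $\int_{K_n'}(1-|\lambda|)\,e_{\lambda}\,\mathrm d\nu(\lambda)$, where $\nu$ has total variation at most $1$. It lies in the unit ball of $\ell^2$. We have $e_{\lambda}^{\circ}=r\,e_{r\lambda}$ and, when $\alpha<1$, $1-r|\lambda|\leq2(1-|\lambda|)$ on $K_n=K_n'$. So \eqref{DefC} implies that every $\psi\in\cC_n(M)$ satisfies
\begin{equation}
\label{InE}
(\ln\psi)^{\circ}\in2ML\,\cE \qquad \text{and, if } \alpha<1, \qquad \ln\psi\in4ML\,\cE.
\end{equation}

\begin{lem}
\label{LemEnt}
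\textnormal{(i)} There is a space $V$ of real series vanishing at $0$, of dimension at most $d_n(w)+CL\ln L$, such that $\dist(f,V)\leq e^{-w/2}$ for all $f\in\cE$.

\textnormal{(ii)} The set $\cE$ can be split into at most $\exp(\frac12\int_0^wd_n+CL^{5/2})$ sets of diameter at most $e^{-w/2}$.
\end{lem}
\begin{proof}
Take $Z=Z_{\vartheta}(w+C_1\ln L,\,\alpha L+2\ln L)$ and $V=V_Z$, which has the required dimension. By \eqref{Scale}, $|t|\leq\alpha L+C$ on $K_n'$. By Lemmas \ref{LemCauchy} and \ref{LemNodes}, the distance from $(1-|\lambda|)e_{\lambda}$ to the complex span of $(e_{\mu})_{\mu\in Z}$ is at most
\begin{equation*}
C\,e^{-|t|/2}\,L^{C}\,e^{-(w+C_1\ln L-|t|)/2}\leq e^{-w/2}
\end{equation*}
for a large enough constant $C_1$. We integrate with respect to $\nu$. Since $Z$ is symmetric, the projection of a real series is real, and (i) follows.

For (ii), let $w_i=i\sqrt L$, and let $V_i$ be the space given by (i) at level $w_i$. Consider a subset of $\cE$ with diameter at most $4e^{-w_{i-1}/2}$. Its projection on $V_i$ is covered by $(9e^{\sqrt L/2})^{\dim V_i}$ balls of radius $e^{-w_i/2}$. The subset therefore splits into that many pieces of diameter at most $4e^{-w_i/2}$. We start from $\cE$ itself at $i=1$ and stop at the first $i$ such that $w_i\geq w+3$, which takes $O(\sqrt L)$ steps. As $d_n$ is nondecreasing and $O(L^2)$, the logarithm of the number of pieces is at most
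\begin{equation*}
\sum_i\big(d_n(w_i)+CL\ln L\big)\Big(\frac{\sqrt L}{2}+\ln9\Big)\leq\frac12\int_0^wd_n+CL^{5/2}.\qedhere
\end{equation*}
\end{proof}

Part (ii) of Lemma \ref{LemNodes} leads to the lower bounds. To leave room for perturbations, fix $0<\alpha'<\alpha$ and an angle $\vartheta'$ such that either $\vartheta'=0$ or $0<\vartheta'<\vartheta$. Let $\kappa'=\pi(\pi-2\vartheta')$, and let $d_n'(w)$ be the quantity $d(w,\alpha'L)$ computed with $\kappa'$. Since $(w-t)_+$ is nonincreasing in $t$,
\begin{equation}
\label{Gamma}
\gamma\,d_n\leq d_n'\leq d_n \qquad \text{where} \qquad \gamma=\frac{\alpha'\kappa}{\alpha\kappa'},
\end{equation}
and $\gamma$ can be made arbitrarily close to $1$. Let $Z=\{\lambda_1,\ldots,\lambda_N\}$ be a nonempty symmetric subset of $Z_{\vartheta'}(w,\alpha'L)$, and from now on let $t_j$ denote the first coordinate of $\lambda_j$. Define
\begin{equation*}
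a_0(z)=\prod_{j=1}^N(1-\lambda_jz),\qquad
\cB=\Big\{g=\sum_{j=1}^Nu_j\,e_{\lambda_j}\in V_Z\ :\ |u_j|\leq L^{-4}(1-|\lambda_j|)\text{ for all } j\Big\}.
\end{equation*}

\begin{lem}
\label{LemBox}
\textnormal{(i)} Every $g\in\cB$ satisfies $\Vert g\Vert_1\leq CL^{-2}$, and $a_0(1+g)=\prod_{j=1}^N(1-\mu_jz)$ with $\mu_j\in K_n$ and $|\mu_j|\leq1-n^{-\alpha'}/C$.

\textnormal{(ii)} Every $g=\sum_ju_je_{\lambda_j}\in V_Z$ satisfies $|u_j|\leq L^Ce^{w/2}(1-|\lambda_j|)\,\Vert g\Vert$. In particular, $\cB$ contains the centered ball of $V_Z$ with radius $L^{-C-4}e^{-w/2}$.

\textnormal{(iii)} In the Euclidean space $V_Z$, $\ln\vol(\cB)\geq-\frac14\sum_j(w+|t_j|)-CN\ln L$.
\end{lem}
\begin{proof}
We have $\Vert g\Vert_1\leq\sum_j|u_j|/(1-|\lambda_j|)\leq NL^{-4}$ and $N\leq CL^2$. By the formula for a rank-one update, $a_0(1+g)=\det(I_N-zA)$ with $A=\diag(\lambda_j)-u\,\mathbf 1^T$. The $j$-th Gershgorin disc of $A$ is contained in
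\begin{equation*}
U_j=\big\{\lambda\,:\,|\lambda-\lambda_j|\leq NL^{-4}(1-|\lambda_j|)\big\},
\end{equation*}
on which $[\lambda,\lambda_j]\leq CL^{-2}$. By \eqref{Strip}, $[\lambda_i,\lambda_j]\geq1/(CL)$ for $i\neq j$. The discs $U_j$ are thus disjoint, and by Gershgorin's theorem each of them contains exactly one eigenvalue $\mu_j$ of $A$. The bound on $|\mu_j|$ follows from \eqref{Scale}, and it implies $|\mu_j|\leq\rho_n$. If $\vartheta'=0$, then $\mu_j$ is real, because the polynomial is real and $U_j$ is closed under conjugation. Otherwise, \eqref{Strip} shows that $[\lambda,\lambda_j]\geq\sin(\frac{\vartheta-\vartheta'}{2})$ for every $\lambda$ outside the lens, so $U_j$ lies in the lens. This proves (i).

Let $\delta_j=\prod_{i\neq j}[\lambda_i,\lambda_j]$. Removing points only increases this product, so Lemma \ref{LemNodes} gives $\delta_j\geq L^{-C}e^{-(w-|t_j|)/2}$. By Lemma \ref{LemCauchy}, $\Vert g\Vert\geq|u_j|\,\delta_j\,(1-|\lambda_j|^2)^{-1/2}$, and (ii) follows from \eqref{Scale}.

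For (iii), replace each nonreal pair $(e_{\lambda},e_{\bar\lambda})$ by $(e_{\lambda}+e_{\bar\lambda})/\sqrt2$ and $(e_{\lambda}-e_{\bar\lambda})/(\mathrm i\sqrt2)$. This unitary change gives a real basis of $V_Z$ with Gram determinant $\prod_j\delta_j/(1-|\lambda_j|^2)$. In this basis, $\cB$ is a product of intervals and discs with coordinate volume at least $\prod_jL^{-4}(1-|\lambda_j|)$. Hence $\vol(\cB)\geq L^{-CN}\prod_j(e^{-|t_j|}\delta_j)^{1/2}$, which is (iii).
\end{proof}

The last lemma turns a cube of parameters into a lower bound for the forecast of the observed path. In its statement, everything may depend on $n$.

\begin{lem}
\label{LemVT}
Let $v_1,\ldots,v_N$ be orthonormal real series vanishing at $0$, and let $g_x=\sum_jx_jv_j$. Suppose that $\cP$ contains $\psi_0/(1+g_x)$ for all $x\in[-b,b]^N$, and that
\begin{equation*}
nb^2\to+\infty,\quad \sup_x\Vert g_x\Vert_1\to0,\quad \max_j\sum_{k>n}v_{j,k}^2\to0,\quad N^2\max_j\Vert v_j\Vert_1^2=o(n).
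\end{equation*}
Then $F_n(\cP)\geq(1-o(1))\,N/n$.
\end{lem}
\begin{proof}
Set $Y=\psi_0^{-1}*X$ and $\phi_k=((v_j*Y)_k)_{1\leq j\leq N}$. The vector $\phi_k$ is a function of $X_1,\ldots,X_{k-1}$ that does not involve $x$, and $Y_k=-x^T\phi_k+\veps_k$. Write $\phi=\phi_{n+1}$. The excess error of any forecast has the form $\dE(S-x^T\phi)^2$ for some statistic $S$.

Draw the $x_j$ independently with density $b^{-1}\cos^2(\frac{\pi x}{2b})$ on $[-b,b]$, and let $q$ be the joint density of $x$ and of the sample. For a fixed sample, let $\partial$ be the derivative with respect to $x$ in the direction $\phi$. Both $q$ and its gradient vanish on the boundary of the cube, so integrations by parts give
\begin{equation*}
\dE\big[(S-x^T\phi)\,\partial\ln q\big]=\dE|\phi|^2
\end{equation*}
and
\begin{equation}
\label{EqInfo}
\dE(\partial\ln q)^2=-\dE\,\partial^2\ln q=\sum_{k=1}^n\dE(\phi^T\phi_k)^2+\sum_{j=1}^N\dE\,\frac{\pi^2\,(\phi^{(j)})^2}{2b^2\cos^2(\frac{\pi x_j}{2b})},
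\end{equation}
where $\phi^{(j)}$ is the $j$-th coordinate of $\phi$. By the Cauchy--Schwarz inequality, the Bayes risk is at least $(\dE|\phi|^2)^2/\dE(\partial\ln q)^2$.

Given $x$, the coordinates of $\phi_k$ are the Gaussian variables $(f_j*\veps)_k$, where $f_j=v_j/(1+g_x)$. By the hypotheses, uniformly in $x$ and $k$, the covariance $\Gamma_k$ of $\phi_k$ has operator norm at most $1+o(1)$, and $\tr\Gamma_{n+1}\geq(1-o(1))N$. The last sum in \eqref{EqInfo} is therefore $O(N/b^2)=o(nN)$. Let $\Lambda_k$ be the cross-covariance of $\phi$ and $\phi_k$ given $x$. By Wick's formula,
\begin{equation*}
\dE\big[(\phi^T\phi_k)^2\,|\,x\big]=\tr(\Gamma_{n+1}\Gamma_k)+(\tr\Lambda_k)^2+\tr(\Lambda_k^2)\leq(1+o(1))N+(N+1)\sum_{i,j}\Lambda_k(i,j)^2.
\end{equation*}
The vector $(\Lambda_k(i,j))_{k\leq n}$ is the image under $T_n(f_j)$ of a vector of coefficients of $f_i$, so its norm is at most $\Vert f_j\Vert_1\Vert f_i\Vert\leq2\Vert v_j\Vert_1$. Hence \eqref{EqInfo} is at most $(1+o(1))nN+CN^3\max_j\Vert v_j\Vert_1^2=(1+o(1))nN$, and the result follows.
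\end{proof}

\subsection{Proof of Theorem \ref{ThmC}}
\label{SecProofC}

Apply Lemma \ref{LemEnt}(ii) with $w=2\ln(20eML\sqrt n)=\ln(nM^2)+O(\ln L)$. By \eqref{InE} and \eqref{Norms}, the class $\cC_n(M)$ is split into cells within which
\begin{equation}
\label{Cells}
|\ln(\psi/\psi')|_n\leq1/10.
\end{equation}
The logarithm of their number is at most $\frac12\int_0^{\ln(nM^2)}d_n+O(L^{5/2})$. Part (i) now follows from Lemmas \ref{LemDist}(ii) and \ref{LemFano}(i).

\smallskip

We turn to (ii). The forecast whitens the series with a pilot estimate and then projects the residual autocorrelations on a small space. Let $\bar{\cC}$ be the class $\cC_n(M)$ with parameters $\bar\alpha$, $\bar\vartheta$ and $c=1$. For large $n$, it contains each class of the statement. The first three steps are written for an arbitrary known subclass $\cP\subset\bar{\cC}$, and their estimates are uniform in $\psi\in\cP$. Let $\cF_k=\sigma(\veps_1,\ldots,\veps_k)$, $\eta=(1-\bar\alpha)/10$, and
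\begin{equation*}
\ell=\lceil n^{1-9\eta}\rceil,\qquad m=\lceil n^{1-2\eta}\rceil,\qquad n_1=\lceil n^{1-\eta}\rceil,\qquad n_2=n-\lceil n/\sqrt L\rceil.
\end{equation*}
We call a quantity negligible if it is $O(\exp(-n^{\delta}))$ for some $\delta>0$. This property survives multiplication by $\exp(n^{o(1)})$.

Let $R=1+n^{-\bar\alpha}/2$. For $|\lambda|\leq1-n^{-\bar\alpha}$ we have $1-R|\lambda|\geq(1-r|\lambda|)/4$. By \eqref{DefC}, any ratio $h$ of two elements of $\bar{\cC}$ therefore satisfies
\begin{equation}
\label{Tails}
\sum_k|(\ln h)_k|\,R^k\leq CML \qquad \text{and} \qquad \sum_k|h_k|\,R^k\leq e^{CML}=\exp(n^{o(1)}).
\end{equation}
Since $R^{-\ell}\leq\exp(-n^{\eta}/3)$, the $\ell^1$ tails of $h$ and $\ln h$ beyond lag $\ell$ are negligible.

\smallskip

\textit{Step 1: the pilot}. Choose one element of $\cP$ in each cell \eqref{Cells} of $\bar{\cC}$ that meets $\cP$. Among these $\exp(O(L^3))$ candidates, let $\wt\psi$ minimize the sum of squared residuals of the first $n_1$ observations. This is the maximum likelihood rule. Set
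\begin{equation*}
Y=\wt\psi^{-1}*X=h*\veps,\qquad h=\psi/\wt\psi=1+g,\qquad \wt\sigma^2=\frac1{n_1}\sum_{k\leq n_1}Y_k^2.
\end{equation*}
Let $\psi'$ be the candidate in the cell of $\psi$. By Lemma \ref{LemDist}(iii), the event $|\ln(\psi'/\wt\psi)|_m\geq1$ has probability at most $\exp(CL^3-c_0\lfloor n_1/m\rfloor)$ under $\psi'$. By Lemma \ref{LemDist}(ii), its probability under $\psi$ is negligible too. Together with the usual chi-square tail bound, this gives an event $\Omega\in\cF_{n_1}$, whose complement has negligible probability, on which $|\ln h|_m\leq2$ and $|n_1^{-1}\sum_{k\leq n_1}\veps_k^2-1|\leq n^{-3\eta}$.

On $\Omega$, \eqref{Norms} and \eqref{Tails} give $\Vert\ln h\Vert\leq Cn^{-1/2+\eta}$. The Cauchy--Schwarz inequality on the first $\ell$ lags then gives $\Vert\ln h\Vert_1\leq Cn^{-3\eta}$. Consequently, on $\Omega$,
\begin{equation}
\label{Pilot}
\Vert g\Vert\leq Cn^{-1/2+\eta},\qquad \Vert g\Vert_1+|\wt\sigma^2-1|\leq Cn^{-3\eta},\qquad \Vert g-\ln h\Vert+\Vert g\Vert\,\Vert g\Vert_1=o(n^{-1/2}).
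\end{equation}
We write $\dE_{\Omega}$ for the expectation restricted to $\Omega$.

\smallskip

\textit{Step 2: the residual autocorrelations}. Consider the blocks of integers $I=\,]n_1+2\ell,\,n_2]$ and $I'=\,]n_2+2\ell,\,n-2\ell]$, and let
\begin{equation*}
\check g(z)=\frac1{\wt\sigma^2\,\#I}\sum_{j=1}^{\ell}\sum_{k\in I}Y_k\,Y_{k-j}\,z^j.
\end{equation*}
Define $\check g'$ in the same way from $I'$. We claim that, on $\Omega$,
\begin{equation}
\label{Decomp}
\check g=g+B+\xi \qquad \text{with} \qquad \dE_{\Omega}\Vert B\Vert^2=o(1/n),
\end{equation}
where, given $\cF_{n_1}$, $\xi$ is centered and has variance at most $(1+o(1))/\#I$ in every unit direction.

Indeed, let $\bar h=1+\bar g$ be $h$ truncated at lag $\ell$, and let $\bar Y=\bar h*\veps$. Replacing $Y$ by $\bar Y$ in the double sum changes $\check g$ by a negligible amount in quadratic mean. The new sum only involves noise after time $n_1$. The conditional mean of $\bar Y_k\bar Y_{k-j}$ is $\bar g_j+\sum_i\bar g_i\,\bar g_{i+j}$, and the second term has $\ell^2$ norm at most $\Vert g\Vert\Vert g\Vert_1$ as a sequence in $j$. By \eqref{Pilot}, this term and the factor $\wt\sigma^{-2}$ produce a bias of norm $o(n^{-1/2})$. Next, for a unit vector $v$, the sum $\sum_j\sum_{k\in I}v_j\bar Y_k\bar Y_{k-j}$ is a quadratic form whose symmetric matrix has squared Frobenius norm at most $\#I/2$. The covariance of $\bar Y$ has operator norm at most $\Vert h\Vert_1^2$. The variance of this form is thus at most $\Vert h\Vert_1^4\,\#I=(1+o(1))\,\#I$, which proves the claim. In the same way $\check g'=g+B'+\xi'$, with $\cF_{n_2}$ and $I'$ in place of $\cF_{n_1}$ and $I$.

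Let $\mathcal V$ be an $\cF_{n_1}$-measurable affine space of real polynomials of degree at most $\ell$ vanishing at $0$, and let $\Pi_{\mathcal V}$ be the orthogonal projection on it. Suppose that $\dim\mathcal V\leq N$, where $N\geq1$ is deterministic, and that $\dist(g,\mathcal V)=o(n^{-1/2})$ on $\Omega$. Since $\#I\sim n$, \eqref{Decomp} gives
\begin{equation}
\label{Proj}
\dE_{\Omega}\Vert\Pi_{\mathcal V}\,\check g-g\Vert^2\leq(1+o(1))\,N/n.
\end{equation}

\smallskip

\textit{Step 3: from estimation to forecast}. Let $\wh g$ be a polynomial of degree at most $\ell$ vanishing at $0$, computed from $X_1,\ldots,X_{n-2\ell}$, and such that $\Vert\wh g\Vert\leq\Vert\check g\Vert+\Vert\ln\wt\psi\Vert$. The difference $X_{n+1}-Y_{n+1}$ is a known function of the sample, so we may define
\begin{equation*}
\wh X_{n+1}=(X_{n+1}-Y_{n+1})+(\wh g*Y)_{n+1}.
\end{equation*}
The excess error of this forecast is the second moment of $((\wh gh-g)*\veps)_{n+1}$. We have $|Y_k|\leq\Vert h\Vert_1\max_{j\leq k}|\veps_j|$ and $\wt\sigma^2\geq\Vert1/h\Vert_1^{-2}\,n_1^{-1}\sum_{k\leq n_1}\veps_k^2$. So by \eqref{Tails}, every fixed moment of $\Vert\wh g\Vert_1$ is at most $\exp(n^{o(1)})$. It follows from the Cauchy--Schwarz inequality that the event $\Omega^c$ and the lags of $\wh gh-g$ beyond $2\ell$ have negligible contributions. The first $2\ell$ coefficients of $\wh gh-g$ are $\cF_{n-2\ell}$-measurable, hence independent of the noise variables that they multiply. As $\wh gh-g=(\wh g-g)h+g^2$, \eqref{Pilot} yields
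\begin{equation}
\label{Forecast}
\Big(\dE(\wh X_{n+1}-X_{n+1})^2-1\Big)^{1/2}\leq(1+o(1))\,\big(\dE_{\Omega}\Vert\wh g-g\Vert^2\big)^{1/2}+o(n^{-1/2}).
\end{equation}

\smallskip

\textit{Step 4: validation}. Take $\cP=\bar{\cC}$, and enumerate the rational points $(\alpha_i,\vartheta_i)_{i\geq1}$ of $]0,1[\times[0,\pi/2[$. For $i\leq\sqrt L$, let $V_i$ be the space of Lemma \ref{LemEnt}(i) for these parameters, with $c=1$ and $w=\ln(nM^2L^4)$. We take $V_i=\{0\}$ if $n$ is too small for the lemma to apply. Let $\mathcal V_i$ be the affine space $V_i-\ln\wt\psi$ truncated at lag $\ell$, and let $\wh g_i=\Pi_{\mathcal V_i}\check g$. We choose for $\wh g$ the $\wh g_i$ that is closest to $\check g'$. It meets the requirements of Step 3. It is unchanged when the data are rescaled, and so is $\wt\psi$, hence the forecast is scale-equivariant.

Now fix $(\alpha,c,\vartheta)$ and an index $j$ such that $\alpha_j>\alpha$ and $\vartheta_j\geq\vartheta$. For $\psi\in\cC_n(M)$, \eqref{InE} gives $\dist(\ln\psi,V_j)\leq4/(L\sqrt n)$. By \eqref{Tails} and \eqref{Pilot}, $\dist(g,\mathcal V_j)=o(n^{-1/2})$ on $\Omega$. Since $w\sim L$, \eqref{Proj} applies to $\wh g_j$ with $N=(1+o(1))D_n^{(j)}$, where $D_n^{(j)}$ is \eqref{DefDn} evaluated at $(\alpha_j,\vartheta_j)$.

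Let $y_i$ be the unit vector in the direction of $\wh g_i-\wh g_j$, or zero if they coincide, and let $\Xi=\max_i|\langle y_i,\check g'-g\rangle|$. The inequality $\Vert\wh g-\check g'\Vert\leq\Vert\wh g_j-\check g'\Vert$ implies that
\begin{equation*}
\Vert\wh g-g\Vert^2-\Vert\wh g_j-g\Vert^2\leq2\,\langle\wh g-\wh g_j,\,\check g'-g\rangle\leq2\,\Xi\,\big(\Vert\wh g-g\Vert+\Vert\wh g_j-g\Vert\big),
\end{equation*}
so $\Vert\wh g-g\Vert\leq\Vert\wh g_j-g\Vert+2\,\Xi$. The $y_i$ are $\cF_{n_2}$-measurable. Step 2 thus gives $\dE_{\Omega}\Xi^2\leq C\sqrt L/\#I'=O(L/n)$, which is $o(D_n/n)$. By \eqref{Forecast}, the excess error is at most $(1+o(1))D_n^{(j)}/n$. The ratio $D_n^{(j)}/D_n$ does not depend on $n$ and can be made arbitrarily close to $1$, which proves (ii). \qed

\subsection{Proof of Theorem \ref{ThmF}}
\label{SecProofF}

\textit{Upper bound}. Fix $\bar\alpha\in\,]\alpha,1[$, $\bar\vartheta=\vartheta$ and $M=p$. The bound $(1+o(1))D_n/n$ is Theorem \ref{ThmC}(ii). For the bound $(1+o(1))p/n$, run Steps 1--3 above with $\cP=\cA_n(p)$, so that $\psi=1/a$ and $\wt\psi=1/\wt a$. The series $1-1/h=(\wt a-a)/\wt a$ belongs to the $p$-dimensional space $\{zQ(z)/\wt a(z):Q\in\dR[z],\ \deg Q<p\}$. It differs from $g$ by $g^2/(1+g)$, whose norm is $o(n^{-1/2})$ on $\Omega$. Let $\mathcal V$ be this space truncated at lag $\ell$, and let $\wh g=\Pi_{\mathcal V}\,\check g$. Then \eqref{Proj} and \eqref{Forecast} give the result.

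\smallskip

\textit{Lower bound}. Fix a small $\eta>0$ and take $w=(1-2\eta)L$ in Lemma \ref{LemBox}. If $p\leq L$, take $\vartheta'=0$ and any subset $Z$ of $N=p$ points. Otherwise, take a largest symmetric subset $Z$ with at most $p$ points, so that $N\geq\min(p,d_n'(w))-2$. Let $(v_j)$ be an orthonormal basis of $V_Z$, $\psi_0=1/a_0$ and $b=n^{-1/2+\eta/2}$.

We check the hypotheses of Lemma \ref{LemVT}. Since $\sqrt N\,b\leq L^{-C-4}e^{-w/2}$ for large $n$, Lemma \ref{LemBox}(ii) shows that $g_x\in\cB$ on the whole cube. By Lemma \ref{LemBox}(i), $\psi_0/(1+g_x)\in\cA_n(p)$ and $\sup_x\Vert g_x\Vert_1\to0$. By Lemma \ref{LemBox}(ii) again,
\begin{equation*}
\sum_{k>n^{\alpha}}|v_{j,k}|\leq N\,L^Ce^{w/2}\,\big(1-n^{-\alpha'}/C\big)^{n^{\alpha}-1}\longrightarrow0.
\end{equation*}
Thus $\Vert v_j\Vert_1\leq n^{\alpha/2}+1$, and the last two hypotheses hold because $N\leq CL^2$ and $\alpha<1$. We obtain $F_n(\cA_n(p))\geq(1-o(1))N/n$. It remains to let $\eta\to0$ and $\gamma\to1$ in \eqref{Gamma}. \qed

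\smallskip

For Remark \ref{RemDisc}, apply Lemma \ref{LemVT} with $\psi_0=1$, $N=p$, $v_j=z^j$ and $b=n^{-1/4}$. For $|z|\leq1/\rho_n$ we have $|g_x(z)|\leq p\,b\,\rho_n^{-p}\to0$, so all the roots satisfy \ref{HypR}. The other hypotheses follow from $p=n^{o(1)}$.

\subsection{Proof of Theorem \ref{ThmR}}
\label{SecProofR}

Let $W=\ln(np^2)$, and let $w_n$ be the largest $w\leq W$ such that $d_n(w)\leq p$. If $w_n<W$, then $d_n(w_n)=p$. The right-hand side of \eqref{EqR} is therefore
\begin{equation*}
\mathcal I_n=\frac12\int_0^{w_n}d_n+\frac{W-w_n}{2}\,d_n(w_n).
\end{equation*}
We treat separately the indices $n$ for which $p<L^{7/4}$ and the others. In the first case $\mathcal I_n\sim pL/2$, and in the second case $\mathcal I_n\geq L^{11/4}/4$.

\smallskip

\textit{Upper bound}. If $w_n=W$, this is Theorem \ref{ThmC}(i) with $M=p$. Otherwise $p\leq CL^2$. We then use Lemma \ref{LemEnt} down to an intermediate level $w$ only, and finish by counting the $p$ coefficients.

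If $p\geq L^{7/4}$, take $w=w_n$ and split $\cA_n(p)$ according to \eqref{InE} and Lemma \ref{LemEnt}(ii). If $p<L^{7/4}$, take $w=0$ and do not split. In both cases, $(\ln\psi)^{\circ}$ varies by at most $4pLe^{-w/2}$ in norm within a piece. Next, cut $K_n'$ along squares of side $1/(Cp)$ in the coordinates $(t,\varphi)$. The derivative of the parametrization has modulus at most $2e^{-|t|}$. By \eqref{Scale}, we get at most $Cp^2L$ sets in which any two points satisfy $|\lambda-\mu|\leq(1-|\lambda|)/p$. Refine the partition of $\cA_n(p)$ according to the sets that contain $r\lambda_1,\ldots,r\lambda_p$, the roots being listed in any fixed order. This multiplies the number of pieces by at most $(Cp^2L)^p$. For any two polynomials $a$ and $a'$ of the same piece, we now have
\begin{equation}
\label{Ratio}
|(a/a')^{\circ}(z)|\leq(1+1/p)^p\leq e \qquad \text{for } |z|=1.
\end{equation}

Fix $a_*$ in a piece. The series $g_a=(a/a_*)^{\circ}-1$ belong to a real space of dimension $p$. By \eqref{Ratio}, Parseval's identity and the inequality $|e^x-1|\leq\max(1,|e^x|)\,|x|$, they satisfy $\Vert g_a\Vert\leq4epLe^{-w/2}$. By Lemma \ref{LemDist}(i), \eqref{Norms} and \eqref{Ratio},
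\begin{equation*}
\KL\big(\dP^{\,n}_{1/a}\,\Vert\,\dP^{\,n}_{1/a'}\big)\leq\frac{e^2n}{2}\,\Vert(a'/a)^{\circ}-1\Vert^2\leq\frac{e^4n}{2}\,\Vert g_a-g_{a'}\Vert^2.
\end{equation*}
A maximal $n^{-1/2}$-separated subset of the $g_a$ has at most $(1+8eL\,e^{(W-w)/2})^p$ elements. Lemma \ref{LemFano}(i) then gives
\begin{equation*}
R_n(\cA_n(p))\leq\frac12\int_0^wd_n+\frac p2\,(W-w)+Cp\ln L+CL^{5/2}\,\mathbf 1_{\{p\geq L^{7/4}\}}=(1+o(1))\,\mathcal I_n.
\end{equation*}

\smallskip

\textit{Lower bound}. Consider any set $Z$ as in Lemma \ref{LemBox} with $N\leq p$, and give each root the multiplicity $s=\lfloor p/N\rfloor$. The functions
\begin{equation}
\label{Family}
\psi_g=\big(a_0\,(1+g)\big)^{-s},\qquad g\in\cB,
\end{equation}
belong to $\cA_n(p)$. Let $m=\lfloor n/L^4\rfloor$, and take a maximal subset of $\cB$ whose points are $3/(s\sqrt m)$-separated. Since $s\geq p/(2N)$, Lemma \ref{LemBox}(iii) shows that the logarithm of its cardinality is at least
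\begin{equation}
\label{Packing}
\mathcal H=\sum_{j=1}^N\Big(\frac W2-\frac{w+|t_j|}{4}\Big)-CN\ln L.
\end{equation}
We keep $J=\lceil e^{\mathcal H}\rceil$ of these points, so that $\ln J=O(L^3)$.

On the unit circle $|1+g|\leq3/2$ for all $g\in\cB$, hence $|g-g'|\leq\frac32|\ln(1+g)-\ln(1+g')|$. Two distinct points therefore satisfy $\Vert\ln\psi_g-\ln\psi_{g'}\Vert\geq2/\sqrt m$. The $k$-th coefficient of this difference is at most $2p\,(1-n^{-\alpha'}/C)^k$ in modulus, so the squared coefficients beyond lag $m/2$ sum to $o(1/m)$. By \eqref{Norms}, $|\ln(\psi_g/\psi_{g'})|_m\geq1$. By Lemma \ref{LemDist}(iii), the pairwise affinities are at most $\exp(-c_0\lfloor L^4\rfloor)=o(1/J)$. Lemma \ref{LemFano}(ii) gives
\begin{equation*}
R_n(\cA_n(p))\geq(1-o(1))\,\mathcal H-\ln2.
\end{equation*}

It remains to choose $Z$. If $p<L^{7/4}$, take $\vartheta'=0$, $w=\eta L$ with $\eta>0$ small, and any $p$ points of $Z_0(w,\alpha'L)$. As $|t_j|\leq w$, we get $\mathcal H\geq(1-\eta-o(1))\,pL/2$, and we let $\eta\to0$. If $p\geq L^{7/4}$, take $w=w_n$ and the whole set $Z_{\vartheta'}(w_n,\alpha'L)$, which has at most $p$ points by \eqref{Gamma}. The summand in \eqref{Packing}, as a function of $t_j$, has size and total variation $O(L)$. Integrating by parts as in \eqref{Koksma}, we get
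\begin{align*}
\mathcal H&=\frac2{\kappa'}\int_0^{\alpha'L}(w_n-t)_+\Big(\frac{W-w_n}{2}+\frac{w_n-t}{4}\Big)\,\mathrm dt+O(L^2\ln L)\\
&=\frac{W-w_n}{2}\,d_n'(w_n)+\frac12\int_0^{w_n}d_n'+O(L^2\ln L)\ \geq\ (\gamma-o(1))\,\mathcal I_n.
\end{align*}
Letting $\gamma\to1$ proves \eqref{EqR}. The two special cases follow by evaluating the integral, using $\frac12\int_0^Wd_n=(W^3-(W-\alpha L)^3)/(6\kappa)$ for the second one. \qed

\subsection{Proof of Corollary \ref{CorG}}
\label{SecProofG}

Here $\vartheta=0$. Let $\mu_1<\cdots<\mu_N$ be real numbers. By partial fractions, the averages of the functions $1/(1-\mu_jz)$ with positive weights are exactly the functions
\begin{equation}
\label{Interlace}
\frac{\prod_{j<N}(1-\zeta_jz)}{\prod_{j\leq N}(1-\mu_jz)} \qquad \text{with} \qquad \mu_1<\zeta_1<\mu_2<\cdots<\zeta_{N-1}<\mu_N.
\end{equation}
The logarithm of \eqref{Interlace} is $\int_0^{\mu_1}e_u\,\mathrm du+\sum_j\int_{\zeta_j}^{\mu_{j+1}}e_u\,\mathrm du$, and the intervals $[\zeta_j,\mu_{j+1}]$ are disjoint. So the elements of $\cG_n$ with a finitely supported mixing law belong to $\cC_n(3)$. For fixed $n$, this class is closed under convergence of the coefficients, by weak-$*$ compactness of the set of measures in \eqref{DefC}. Hence $\cG_n\subset\cC_n(3)$, and Theorem \ref{ThmC} gives both upper bounds.

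For the lower bounds, take the families built in Sections \ref{SecProofF} and \ref{SecProofR} with $p=\lceil D_n\rceil$ and $\alpha'>\alpha/2$. In \eqref{Family} we then have $N>p/2$, so that $s=1$. Each family consists of functions $1/(a_0(1+g))$ with exactly one real root in each of the disjoint discs $U_j$ of Lemma \ref{LemBox}. Choose a real point $\zeta_j$ between each pair of consecutive discs, and multiply the whole family by $\prod_j(1-\zeta_jz)$. By \eqref{Interlace}, the new family lies in $\cG_n$. This operation leaves the ratios in Lemma \ref{LemDist} unchanged, and it only modifies $\psi_0$ in Lemma \ref{LemVT}. Both lower bounds therefore carry over. \qed

\end{document}
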